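\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm i}

\title{Precise Large Deviations of Graph Cut Objectives for Rerandomized Network A/B Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rerandomized A/B tests on a network accept a design when its graph cut objective is small. Zhang (2023) proved that this objective is asymptotically normal when a spectral ratio $L$ of the network diverges. This paper determines the acceptance probability up to a relative error, for every network and for thresholds of order $L$ standard deviations from the mean. The earlier relative approximation in terms of $L$ reaches order $L^{1/3}$. Our formula holds throughout a spectral range whose endpoint is sharp, and its error has optimal order on the first two fifths of that range. For Erd\H{o}s--R\'enyi networks it covers acceptance probabilities that are exponentially small in the number of users.
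\end{abstract}

\section{Introduction}

When the users in an A/B test are connected, the precision of the estimated treatment effect depends on how many edges join the two treatment groups \citep{pokhilko}. Rerandomization \citep{morgan} controls this number by drawing designs until one passes a threshold. \citet{zhang} proposed such a procedure and chose the threshold by a central limit theorem. However, the most useful designs can lie far in the tail of the randomization distribution, where a central limit theorem does not tell how many there are. In this section, we introduce the objective and then review what is known about the probability of passing the threshold.

\subsection{Graph Cut Objectives under Paired Designs}

Let $W$ be the adjacency matrix of a simple graph on $n$ users, and let $x\in\{-1,1\}^n$ be a design. The graph cut objective is $x^\top Wx$. Algorithm 1 of \citet{zhang} sorts the users by degree, breaks ties at random, and pairs consecutive users. If $n$ is odd, a user of minimum degree stays alone. The two members of a pair get opposite treatments, and the $N=\lceil n/2\rceil$ groups are randomized independently. We condition on the pairing throughout, and our results allow any pairing.

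Let $H$ be the $n\times N$ matrix with a column $e_a-e_b$ for each pair $\{a,b\}$ and a column $e_a$ for an unpaired user $a$. Then $x=Hz$ with $z$ uniform on $\{-1,1\}^N$. Let $\mu=\mathrm{trace}(H^\top WH)$, and let $B=(b_{ij})$ be $-H^\top WH$ with its diagonal replaced by zeros. We have
\begin{equation}\label{eq:Y}
x^\top Wx=\mu-2Y,\qquad Y=\sum_{i<j}b_{ij}z_iz_j .
\end{equation}
We exclude the trivial case $B=0$ and write
\[
\sigma^2=\sum_{i<j}b_{ij}^2,\qquad \lambda=\|B\|,\qquad L=\frac{\sigma}{\lambda},\qquad \Delta=\lambda_{\max}(B)-\lambda_{\min}(B),
\]
where $\|\cdot\|$ is the spectral norm. The entries of $B$ are integers in $[-2,2]$ and its trace is zero. Hence $\lambda\ge1$, $L\ge 2^{-1/2}$ and $\lambda\le\Delta\le2\lambda$. The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$.

\subsection{Acceptance Probabilities in Network A/B Testing}

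Two stopping rules are considered by \citet{zhang}.

\paragraph{Scenario I: Network Correlated Responses.} A design is accepted if $x^\top Wx\le c_*$. By \eqref{eq:Y}, this is an upper tail event for $Y$.

\paragraph{Scenario II: Network Interference.} A design is accepted if $|x^\top Wx|\le c_*$. This requires $Y$ to fall in a window of length $c_*$, which may be short and far from the mean.

\medskip
For both rules, $c_*$ is set using Proposition 3 of \citet{zhang}. It states that $Y/\sigma\to N(0,1)$ if $L\to\infty$, under an extra condition on the minimum degree. Its proof uses the absolute error bound of \citet{gt}; the maximum eigenvalue in its statement has to be read in absolute value. For $0$--$1$ coefficients, all limit laws of such quadratic forms are described by \citet{bdmm}.

Small acceptance probabilities call for a relative error. The closest earlier result is Theorem 3.4 of \citet{fk}, which gives
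\begin{equation}\label{eq:fk}
\left|\frac{\PP(Y>t\sigma)}{\Phi(-t)}-1\right|\le \frac{C(1+t)\{\log(2L)+t^2\}}{L},\qquad 0\le t\le(2L)^{1/3}.
\end{equation}
The cumulant method of \citet[Theorem 5.1]{ss} uses $\max_i\sum_j|b_{ij}|$ in place of $\lambda$, and so gives no information for dense random networks. See \citet{lll} for recent refinements of moderate deviation bounds under dependence. In this paper, we obtain the analogue of the theorem of \citet{br} for $Y$. It applies at the large deviation scale $t\asymp L$, to windows as well as tails, and needs no assumption on the degrees.

\section{A Tilted Design Algorithm for Network A/B Testing}

For $\theta\ge0$, define
\begin{equation}\label{eq:tilt}
\Lambda(\theta)=\log\E e^{\theta Y},\qquad \PP_\theta(z)=2^{-N}e^{\theta Y(z)-\Lambda(\theta)},\qquad q=\Lambda'(\theta),\qquad s^2=\Lambda''(\theta).
\end{equation}
Under $\PP_\theta$, the variable $Y$ has mean $q$ and variance $s^2$. Since $q$ increases strictly from zero, we can index thresholds by $\theta$. Let $\ell\in(0,\infty]$ be the length of the acceptance window. The following is the usual rejection sampler based on exponential tilting.

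\begin{alg}\label{alg}
Repeat the two steps below until a design is returned.
\begin{itemize}
\item[\bf Step 1:] Draw $z$ from $\PP_\theta$.
\item[\bf Step 2:] If $q\le Y(z)\le q+\ell$, return $x=Hz$ with probability $e^{-\theta\{Y(z)-q\}}$.
\end{itemize}
\end{alg}

The exponential weights cancel, so the output is uniform on the acceptable designs, exactly as in ordinary rerandomization. The success probability $\pi$ of one round satisfies
\begin{equation}\label{eq:change}
\PP(q\le Y\le q+\ell)=e^{\Lambda(\theta)-\theta q}\,\pi,\qquad \pi=\E_\theta\big[e^{-\theta(Y-q)}1\{q\le Y\le q+\ell\}\big].
\end{equation}
The law $\PP_\theta$ is an Ising model. If $\theta\Delta$ is at most a constant smaller than one, it can be sampled approximately in polynomial time \citep{ekz}. In the next section, we evaluate $\pi$ in this same range.

\section{Asymptotic Results on the Acceptance Probability}

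Define the relative error $R$ by
\begin{equation}\label{eq:main}
\PP(q\le Y\le q+\ell)=(1+R)\;e^{\Lambda(\theta)-\theta q}\int_0^{\ell/s}e^{-\theta su}\varphi(u)\,du .
\end{equation}
Our main result is the following.

\begin{proposition}\label{prop:main}
Let $0<\omega<1$, and choose $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:gamma}
\omega\Big(1+1.7\sqrt{\omega/(1-\omega)}\Big)^{\gamma}<1 .
\end{equation}
Such a $\gamma$ always exists, and $\gamma=1$ is allowed if $\omega\le2/5$. There is a constant $C=C(\omega,\gamma)$ such that, for every network and pairing, every $0\le\theta\le\omega/\Delta$ and every $\ell\in(0,\infty]$,
\begin{equation}\label{eq:R}
|R|\le C\Big(L^{-\gamma}+\theta+\frac{1+\lambda/L}{\ell}\Big).
\end{equation}
Moreover, $\sigma^2/C\le s^2\le C\sigma^2$ and $|\Lambda'''(\theta)|\le C\sigma^3L^{-\gamma}$.
\end{proposition}

The proof only uses that $B$ is real and symmetric, with zero diagonal and $1\le\max|b_{ij}|\le2$. It therefore applies to $-Y$ and, after scaling, to weighted networks and to every quadratic form in independent uniform signs.

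The bounds on $s^2$ give $q\asymp\theta\sigma^2$ and $\theta q-\Lambda(\theta)\asymp\theta^2\sigma^2$. Thus $t=q/\sigma$ reaches order $L$, and the exponent in \eqref{eq:main} reaches order $L^2$. Since $\theta\le1/\lambda$, the tail formula ($\ell=\infty$) is asymptotically exact over the whole range as soon as $L\to\infty$ and $\lambda\to\infty$. For $\omega\le2/5$, its error is $O(1/L+t/\sigma)$. A Berry--Esseen bound of order $1/L$ under $\PP_\theta$ would give only $O(1/L+t/L)$, which does not vanish when $t\asymp L$. The additional factor $\lambda$ comes from estimating the characteristic function far beyond the frequency $1/\lambda$.

Whenever $|R|\le1/2$ and $\ell=\infty$, Algorithm \ref{alg} needs on average $O(1+t)$ rounds, whereas ordinary rerandomization needs a number that is exponential in $t^2$. Expanding $\Lambda$ at zero gives the following comparison with the normal law.

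\begin{proposition}\label{prop:normal}
There is an absolute constant $C$ such that, if $L\ge C$ and $0\le t\le L/C$,
\[
\left|\log\frac{\PP(x^\top Wx\le\mu-2t\sigma)}{\Phi(-t)}\right|\le\frac{C(1+t^3)}{L}.
\]
The same bound holds for $\PP(x^\top Wx\ge\mu+2t\sigma)$.
\end{proposition}

This contains Proposition 3 of \citet{zhang}, as we check in the Appendix, and it has no logarithmic factor as in \eqref{eq:fk}. For $\alpha\le1/2$, the normal threshold $c_*=\mu+2\sigma\Phi^{-1}(\alpha)$ is passed with probability $\alpha\{1+o(1)\}$ if $\log(1/\alpha)=o(L^{2/3})$. For smaller $\alpha$, the threshold can be obtained from \eqref{eq:main}.

\section{Examples}

We first apply Proposition \ref{prop:main} to random networks, and then show that its error and its range are sharp.

\subsection{Example I: Synthetic Networks}

For networks with independent edges, \citet{zhang} examined the spectral assumption numerically. The pairing depends on the network, so we prove a statement that holds for all pairings at once.

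\begin{proposition}\label{prop:er}
Let the edges be independent with probability $p$, where $C_0(\log n)/n\le p\le1/2$ and $C_0$ is a large absolute constant. With probability tending to one, every pairing satisfies $\sigma\asymp n\sqrt p$, $\lambda\asymp\sqrt{np}$ and $L\asymp\sqrt n$. On this event,
\[
|R|\le C\{(np)^{-1/2}+\ell^{-1}\}\qquad\text{for } 0\le\theta\le 2/(5\Delta).
\]
\end{proposition}

At the end of this range, the tail probability is $e^{-\Theta(n)}$ and $q\asymp n\sqrt{np}$. This is the order of the best possible value of $Y$, because $Y\le N\lambda/2$. In comparison, the bound \eqref{eq:fk} tends to zero only for probabilities $e^{-o(n^{1/3})}$.

\subsection{Example II: Networks Attaining the Bounds}

\begin{proposition}\label{prop:sharp}
Let $\ell=\infty$.
\begin{itemize}
\item[(i)] There is an absolute constant $c>0$ with the following property. For every network and every integer $1\le k\le c\sigma L$, some $\theta\le2/(5\Delta)$ has $q\in[k-\frac12,k]$ and $|R|\ge c(\sigma^{-1}+\theta)$.
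\item[(ii)] There is a sequence of networks, paired by degree, with $L\to\infty$ and $\lambda\to\infty$, for which $1+R\to0.78\ldots$ at $\theta=1/\Delta$.
\end{itemize}
\end{proposition}

By (i), the term $\theta$ in \eqref{eq:R} cannot be removed. For networks with bounded degrees we have $\sigma\asymp L$, so the full error $L^{-1}+\theta$ is attained. By (ii), Proposition \ref{prop:main} is false for $\omega=1$, whatever the value of $\gamma>0$.

\section{Conclusion}

We have extended the central limit theorem for the graph cut objective to a formula with relative error at the large deviation scale. The formula covers tails and windows for arbitrary networks, and the condition $\omega<1$ is best possible. We do not claim that the exponent $\gamma$ is optimal when \eqref{eq:gamma} forces $\gamma<1$. Also, if $\lambda$ is bounded and $t\asymp L$, Proposition \ref{prop:sharp} shows that a vanishing error would require a lattice correction, which we have not derived.

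\appendix
\section*{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{prop:main}}

We write $\PP_\theta$ as a mixture of product measures. Lemma \ref{lem:stein} treats the conditional mean of $Y$ in this mixture. Lemmas \ref{lem:cos} and \ref{lem:decay} give decay of the conditional characteristic function. Lemma \ref{lem:cf} combines them, and Fourier inversion finishes the proof.

Put $\delta=1-\omega$. Positive constants $c,C$ depend only on $\omega$ and $\gamma$. We write $|\cdot|$ and $|\cdot|_4$ for the Euclidean and $\ell^4$ norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_{S_4}=\|MM^\top\|_F^{1/2}$. For a random variable or vector, $\|\cdot\|_p=(\E|\cdot|^p)^{1/p}$. If $\beta_i$ is the Euclidean norm of row $i$ of $B$, then
\[
\beta_i\le\lambda,\qquad \sum_i\beta_i^2=2\sigma^2,\qquad \|B\|_{S_4}^4\le2\lambda^2\sigma^2 .
\]

We use the Hubbard--Stratonovich decomposition, as in \citet{bb}. Let $K=\theta\{B-\lambda_{\min}(B)I\}$ and $S=K^{1/2}$, so that $0\preceq K\preceq\omega I$ and $\PP_\theta(z)\propto e^{z^\top Kz/2}$. Draw $z$ from $\PP_\theta$, then draw $g$ from $N(Sz,I)$, and set $y=Sg$. In this subsection, $\PP$ and $\E$ refer to this joint law, whose density is proportional to $\exp(-|g|^2/2+z^\top y)$. Given $g$, the $z_i$ are independent with means $m_i=\tanh y_i$ and variances $D_i=\cosh^{-2}y_i$. Write $D=\mathrm{diag}(D_i)$ and $D'=\mathrm{diag}(dD_i/dy_i)$. Then $\|D\|\le1$ and $\|D'\|\le4/5$. The density of $g$ is proportional to $e^{-V}$, where
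\[
V(g)=\tfrac12|g|^2-\sum_i\log\cosh y_i,\qquad \nabla^2V=I-SDS\succeq\delta I .
\]
Note that $V$ is even. Let $(g_t)$ be the stationary diffusion with drift $-\nabla V$, driven by $\sqrt2$ times a standard Brownian motion, and let $P_t$ be its semigroup. We use the following standard consequences of $\nabla^2V\succeq\delta I$, valid for smooth Lipschitz functions \citep[Chapters 3--5]{bgl}:
\begin{gather}
\Var f\le\delta^{-1}\E|\nabla f|^2,\qquad \log\E e^{f-\E f}\le\frac{\sup|\nabla f|^2}{2\delta},\label{eq:poinc}\\
|\nabla P_tf|\le e^{-\delta t}P_t|\nabla f|,\qquad P_t(f^2)-(P_tf)^2\le\frac{1-e^{-2\delta t}}{\delta}P_t|\nabla f|^2,\label{eq:local}\\
\Cov(f_1,f_2)=\int_0^\infty\E[\nabla f_1^\top\nabla P_tf_2]\,dt.\label{eq:cov}
\end{gather}
The conditional mean and variance of $Y$ given $g$ are
\[
G=\tfrac12m^\top Bm,\qquad v=\sum_iD_i(Bm)_i^2+w,\qquad\text{where } w=\sum_{i<j}b_{ij}^2D_iD_j .
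\]
Thus $\E G=q$ and $s^2=\Var G+\E v$.

\begin{lemma}\label{lem:basic}
For every fixed vector $a$, we have $\|a^\top m\|_6+\|a^\top z\|_6\le C|a|$. Also,
\[
\PP(w\le c\sigma^2)\le e^{-cL^2},\qquad c\sigma^2\le\E v\le s^2\le C\sigma^2,\qquad \Var\, v\le C\lambda^2\sigma^2 .
\]
\end{lemma}

\begin{proof}
The function $a^\top m$ is odd and $|a|$-Lipschitz in $g$, and $\E e^{a^\top z}\le e^{|a|^2/2}\E e^{a^\top m}$ by Hoeffding's lemma. By \eqref{eq:poinc}, both variables are sub-Gaussian with parameter $C|a|$.

Since $D_i\ge e^{-y_i^2}$ and $\E y_i^2\le1/\delta$, Jensen's inequality gives $\E w\ge e^{-2/\delta}\sigma^2$. Since $|\partial w/\partial y_i|\le\beta_i^2$, the function $w$ is $\sqrt2\lambda\sigma$-Lipschitz in $g$. Then \eqref{eq:poinc} gives the tail bound and $\Var\,w\le C\lambda^2\sigma^2$. The moment bound gives $\E v\le C\sigma^2$, and $\nabla G=SDBm$ gives $\Var G\le C\sigma^2$. Finally,
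\[
\E|\nabla(v-w)|^2\le C\,\E|Bm|_4^4+C\lambda^2\E|Bm|^2\le C\lambda^2\sigma^2,
\]
which bounds $\Var(v-w)$.
\end{proof}

The next lemma uses the covariance representation of \citet{hs} and the second order Poincar\'e idea of \citet{chatterjee}. Related arguments for linear statistics of Ising models are given by \citet{gp} on lattices, and by \citet{ldm} under a bound on the $\ell^4$ operator norm of the interaction. Here the symmetry $g\mapsto-g$ lets us control $\ell^4$ norms by the spectrum alone.

\begin{lemma}\label{lem:stein}
There is a function $\tau$ of $g$ such that $\E[(G-q)f(G)]=\E[\tau f'(G)]$ for all smooth $f$, and $\|\tau-\Var G\|_2\le C\sigma^2L^{-\gamma}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a series for $\tau$.} By \eqref{eq:cov}, the identity holds with $\tau=\int_0^\infty\nabla G^\top\nabla P_tG\,dt$, and $\E\tau=\Var G$. The Jacobian $\mathcal J_t=\partial g_t/\partial g_0$ solves $\dot{\mathcal J}_t=\{-I+SD(g_t)S\}\mathcal J_t$, and $\nabla P_tG(g_0)=\E[\mathcal J_t^\top\nabla G(g_t)\mid g_0]$. Iterating the integral equation for $e^t\mathcal J_t$ yields
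\begin{equation}\label{eq:series}
\tau(g_0)=\sum_{k\ge1}\int_{0<t_1<\dots<t_k}e^{-t_k}\,\E[F_k\mid g_0]\,dt_1\cdots dt_k,
\end{equation}
where
\[
F_k=(Bm^{(0)})^\top D^{(0)}KD^{(1)}K\cdots KD^{(k)}Bm^{(k)} .
\]
A superscript $(j)$ means evaluation at $g_{t_j}$, with $t_0=0$. For each $k$, the weight in \eqref{eq:series} has total mass one. We have $|F_k|\le\omega^k|Bm^{(0)}||Bm^{(k)}|$. Hence the series converges uniformly, and Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:crude}
\|F_k\|_2\le C\omega^k\sigma^2 .
\end{equation}

\emph{Step 2: a Poincar\'e inequality at several times.} Fix the times. Let $f$ be a bounded smooth function of $(g_{t_0},\dots,g_{t_k})$ with bounded derivatives, and let $\nabla_j$ be the gradient in the argument $g_{t_j}$. We claim that
\begin{equation}\label{eq:multi}
(\Var f)^{1/2}\le\delta^{-1/2}\sum_j\|\nabla_jf\|_2 .
\end{equation}
Let $f_j=\E[f\mid g_{t_0},\dots,g_{t_j}]$. The Markov property and the first part of \eqref{eq:local} give
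\[
\|\nabla_jf_j\|_2\le\|\nabla_jf\|_2+e^{-\delta(t_{j+1}-t_j)}\|\nabla_{j+1}f_{j+1}\|_2,\qquad j<k.
\]
Iterate this bound, and apply \eqref{eq:poinc} to $f_0$ and the second part of \eqref{eq:local} to each increment $f_j-f_{j-1}$. We obtain
\[
\Var f\le\delta^{-1}\sum_jp_j\Big(\sum_{i\ge j}e^{-\delta(t_i-t_j)}\|\nabla_if\|_2\Big)^2,
\]
with $p_0=1$ and $p_j=1-e^{-2\delta(t_j-t_{j-1})}$. The sum $\sum_{j\le i}p_je^{-2\delta(t_i-t_j)}$ telescopes to one, so Minkowski's inequality proves \eqref{eq:multi}.

Suppose that $\E f=0$, and put $A=\delta^{-1/2}\sum_j\|\nabla_jf\|_4$. Applying \eqref{eq:multi} to $f$ and $f^2$ gives $\|f\|_4^4\le A^4+4A^2\|f\|_4^2$. Hence $\|f\|_4\le(2+\sqrt5)^{1/2}A\le2.1A$. We apply this to the coordinates of a centered vector $l$. The fourth powers of the Euclidean row norms of a matrix $M$ sum to at most $\|M\|_{S_4}^4$, so Minkowski's inequality gives
\begin{equation}\label{eq:vector}
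(\E|l|_4^4)^{1/4}\le2.1\,\delta^{-1/2}\sum_j\big(\E\|\nabla_jl\|_{S_4}^4\big)^{1/4},
\end{equation}
where $\nabla_jl$ is the Jacobian matrix.

\emph{Step 3: the partial products.} Define
\[
l_0=Bm^{(0)},\quad l_{j+1}=KD^{(j)}l_j,\qquad r_k=Bm^{(k)},\quad r_{j-1}=KD^{(j)}r_j .
\]
Changing the sign of the whole path preserves its law and changes the sign of these vectors. They are therefore centered. For $i<j$, differentiating the factor $D^{(i)}$ contributes
\[
KD^{(j-1)}\cdots D^{(i+1)}K\,\mathrm{diag}(D'^{(i)}l_i)\,S
\]
to $\nabla_il_j$. This matrix has $j-i$ factors $K$, so its $S_4$ norm is at most $\frac45\omega^{j-i+1/2}|l_i|_4$. The only other contribution comes from $m^{(0)}$, and its $S_4$ norm is at most $\omega^{j+1/2}\|B\|_{S_4}$. With $\kappa=2.1\sqrt{\omega/\delta}$ and $n_j=(\E|l_j|_4^4)^{1/4}$, inequality \eqref{eq:vector} becomes
\[
n_j\le\kappa\omega^j\|B\|_{S_4}+\tfrac45\kappa\sum_{i<j}\omega^{j-i}n_i .
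\]
By induction, $n_j\le\kappa\rho^j\|B\|_{S_4}$, where $\rho=\omega(1+\frac45\kappa)$. In the same way, $(\E|r_j|_4^4)^{1/4}\le\kappa\rho^{k-j}\|B\|_{S_4}$.

\emph{Step 4: summation.} For each $j$, we have $F_k=l_j^\top D^{(j)}r_j$. Differentiating $D^{(j)}$ gives a vector of norm at most $|l_j|_4|r_j|_4$, whose $L^2$ norm is at most $C\rho^k\lambda\sigma$. Differentiating $m^{(0)}$ or $m^{(k)}$ gives a vector of norm at most $\lambda|r_0|$ or $\lambda|l_k|$, whose $L^2$ norm is at most $C\omega^k\lambda\sigma$. By \eqref{eq:multi}, $(\Var F_k)^{1/2}\le Ck\rho^k\lambda\sigma$. Together with \eqref{eq:series} and \eqref{eq:crude}, this gives
\[
\|\tau-\E\tau\|_2\le C\sigma^2\sum_{k\ge1}\min\{\omega^k,k\rho^k/L\}\le C\sigma^2L^{-\gamma}\sum_{k\ge1}k(\omega^{1-\gamma}\rho^\gamma)^k .
\]
The last series converges by \eqref{eq:gamma}.
\end{proof}

We now turn to high frequencies. The following lemma restricts the entries of a matrix but allows its spectral norm to be arbitrarily large.

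\begin{lemma}\label{lem:cos}
Let $r\ge1$ be an integer, and let $M$ be a real matrix with entries at most $1/(12r)$ in absolute value. Put $Q=\|M\|_F^2/\max(1,\|M\|^2)$. If $\eta$ has independent uniform signs as coordinates, then
\[
\E\prod_i\cos^2\{(M\eta)_i\}\le C_r(1+Q)^{-r}.
\]
\end{lemma}

\begin{proof}
We may assume that $Q$ is large. Write $M_i$ for the rows and $h=M\eta$. Call a row heavy if $|M_i|^2\ge Q^{1/10}$, and light otherwise. Deleting rows cannot decrease the product. We keep only a class that carries at least half of $\|M\|_F^2$. With $Q$ unchanged, we then have $\|M\|_F^2\ge\frac12Q\max(1,\|M\|^2)$. We will use $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$.

\emph{Heavy rows.} Draw $k=\lfloor Q^{1/3}\rfloor$ rows independently with probabilities proportional to $|M_i|^2$, and normalize them to unit length. The mean squared inner product of two draws is $\|MM^\top\|_F^2/\|M\|_F^4\le2/Q$. For some outcome, their Gram matrix is therefore within $1/2$ of the identity in Frobenius norm. These rows are distinct, and we label them $1,\dots,k$.

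If $\nu$ is a nonzero integer vector with $\sum_a|\nu_a|\le6r$, then $\sum_a\nu_aM_a$ has squared norm at least $Q^{1/10}/2$ and entries at most $1/2$ in absolute value. Hence
\[
\Big|\E\exp\Big(2\ii\sum_a\nu_ah_a\Big)\Big|\le\exp(-Q^{1/10}).
\]
Let $Z=k^{-1}\sum_{a\le k}\cos2h_a$, and expand $Z^{6r}$. A term in which some index occurs exactly once is an average of exponentials of the above form. There are at most $C_rk^{3r}$ other terms. Thus $\E Z^{6r}\le C_rk^{-3r}+\exp(-Q^{1/10})$. By the inequality of arithmetic and geometric means,
\[
\E\prod_{a\le k}\cos^2h_a\le\E\Big(\frac{1+Z}{2}\Big)^k\le(3/4)^k+2^{6r}\E Z^{6r}\le C_rQ^{-r}.
\]

\emph{Light rows.} Keep each row independently with probability $Q^{1/2}/\|M\|_F^2$. The squared Frobenius norm of the retained matrix has mean $Q^{1/2}$ and variance at most $Q^{3/5}$. The sum of squares of the off-diagonal entries of its row Gram matrix has mean at most $Q\|M\|^2/\|M\|_F^2\le2$. We can therefore replace $M$ by a submatrix with
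\[
\tfrac12Q^{1/2}\le\|M\|_F^2\le2Q^{1/2},\qquad \|M\|^2\le Q^{1/10}+2 .
\]
For $F=\sum_i\sin^2h_i$, we have
\[
\E F\ge\tfrac12\sum_i\big(1-e^{-2|M_i|^2}\big)\ge\frac{\|M\|_F^2}{4Q^{1/10}}\ge\frac{Q^{2/5}}8 .
\]
Let $F^j$ be the value of $F$ after reversing $\eta_j$. Taylor's formula gives $|F-F^j|\le2|\sum_iM_{ij}\sin2h_i|+4\sum_iM_{ij}^2$. Consequently,
\[
\mathcal V:=\sum_j(F-F^j)^2\le32\|M\|^2(|h|^2+\|M\|_F^2).
\]
For functions of independent signs and $p\ge2$, one has $\|F-\E F\|_p\le C_p\|\mathcal V^{1/2}\|_p$ \citep[Theorem 2]{bblm}. Khintchine's inequality gives $\|h\|_p\le C_p\|M\|_F$, so $\|F-\E F\|_p\le C_pQ^{3/10}$. Taking $p=10r$, we get $\PP(F\le Q^{2/5}/16)\le C_rQ^{-r}$. The product of squared cosines is at most $e^{-F}$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\xi_0=1/300$. Suppose that $A(g,z)$ is a polynomial of degree at most four in $z$ for each $g$. Then, for $|\xi|\le\xi_0$,
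\[
\E\big|\E[Ae^{\ii\xi Y}\mid g]\big|\le C\|A\|_2\{1+\min(|\xi|\sigma,L)\}^{-6}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ be an independent, uniformly random subset of $\{1,\dots,N\}$, and put
\[
\Psi=\E\big|\E[e^{\ii\xi Y}\mid g,\mathcal I,z_{\mathcal I^c}]\big|^2 .
\]
Given $g$, expand $e^{\ii\xi Y}$ in the orthonormal basis $\prod_{i\in\mathcal S}(z_i-m_i)/\sqrt{D_i}$, with coefficients $f_{\mathcal S}$. Then $\Psi=\E\sum_{\mathcal S}2^{-|\mathcal S|}|f_{\mathcal S}|^2$. The expansion of $A$ involves only $|\mathcal S|\le4$, so the quantity in the lemma is at most $4\|A\|_2\Psi^{1/2}$.

To bound $\Psi$, we use the decoupling argument of \citet{gotze}; see \citet{ksss} for its use at high frequencies for dense graphs. Split $\mathcal I$ uniformly at random into $\mathcal I_1$ and $\mathcal I_2$. Let $z'$ be a conditionally independent copy of $z$ given $g$. Set $\eta=(z-z')/2$ on $\mathcal I_2$ and $\eta=0$ elsewhere. Apply Jensen's inequality in $z_{\mathcal I_1}$, expand the square using $z'_{\mathcal I_2}$, and integrate out $z_{\mathcal I_1}$. This gives
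\[
\Psi\le\E\prod_{i\in\mathcal I_1}\big[1-D_i\sin^2\{2\xi(B\eta)_i\}\big]^{1/2}\le\E\prod_{i\in\mathcal I_1}\Big[1-\frac{D_i}2+\frac{D_i}2\cos^2\{2\xi(B\eta)_i\}\Big].
\]
For $j\in\mathcal I_2$, each of the values $\eta_j=\pm1$ has conditional probability $D_j/4$. The last expression therefore equals
\[
\E\prod_{i\in J_1}\cos^2\Big(2\xi\sum_{j\in J_2}b_{ij}\eta_j\Big),
\]
where the $\eta_j$ are now uniform signs and, given $g$, each index $i$ is independently placed in $J_1$, in $J_2$, or in neither, with probabilities $D_i/8$, $D_i/8$ and $1-D_i/4$.

The conditional mean of $\|B_{J_1J_2}\|_F^2$ is $w/32$. Moving the index $i$ changes this squared norm by at most $\beta_i^2$, and $\sum_i\beta_i^4\le2\lambda^2\sigma^2$. By Lemma \ref{lem:basic} and the bounded differences inequality, $\|B_{J_1J_2}\|_F^2\ge c\sigma^2$ outside an event of probability $2e^{-cL^2}$. In that case, $M=2\xi B_{J_1J_2}$ has $Q\ge c\min(\xi^2\sigma^2,L^2)$. Its entries are at most $4\xi_0<1/72$ in absolute value. Lemma \ref{lem:cos} with $r=6$ gives $\Psi\le C\{1+\min(|\xi|\sigma,L)\}^{-12}$.
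\end{proof}

\begin{lemma}\label{lem:cf}
For $|\xi|\le\xi_0$ and $u=|\xi|\sigma$,
\[
\big|\E e^{\ii\xi(Y-q)}-e^{-s^2\xi^2/2}\big|\le
\begin{cases}
CL^{-\gamma}u(1+u)^{-3},&u\le L,\\
CL^{-6},&u>L.
\end{cases}
\]
Also, $|\E(Y-q)^3|\le C\sigma^3L^{-\gamma}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:decay} with $A=1$ and Lemma \ref{lem:basic}, both characteristic functions are bounded by $C\{1+\min(u,L)\}^{-6}$. This proves the first claim if $u>L$ or $u^4>L$. Assume from now on that $\xi\ge0$, $u\le L$ and $u^4\le L$.

Put $\zeta=z-m$, $h=Bz$ and $\bar h=B(z+m)/2$. Then $X:=Y-G=\sum_i\zeta_i\bar h_i$. Neither $h_i$ nor $\bar h_i$ involves $z_i$, and reversing $z_i$ changes $X$ to $X-2z_ih_i$. Integrating out $z_i$ in the $i$-th term, we find that for any $f$,
\begin{equation}\label{eq:ibp}
\E[Xf(X)\mid g]=\tfrac12\sum_iD_i\,\E\big[\bar h_iz_i\{f(X)-f(X-2z_ih_i)\}\mid g\big].
\end{equation}
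Define $A_1=\sum_iD_i\bar h_ih_i$ and $A_2=\sum_iD_iz_i\bar h_ih_i^2$, which have degree at most four in $z$. We have
\[
A_1=m^\top BDBm+\tfrac32m^\top BDB\zeta+\tfrac12\zeta^\top BDB\zeta .
\]
Given $g$, the $\zeta_i$ are independent, centered and bounded. So $A_1$ has conditional mean $v$ and conditional variance at most $C(|BDBm|^2+\|BDB\|_F^2)$. Lemma \ref{lem:basic} and H\"older's inequality give
\begin{equation}\label{eq:A}
\|A_1-v\|_2\le C\lambda\sigma,\qquad \|A_2\|_2\le C\sum_i\beta_i^3\le C\lambda\sigma^2,\qquad \sum_i\E|\bar h_ih_i^3|\le C\lambda^2\sigma^2 .
\end{equation}

Let $\psi(u)=\E[e^{\ii uX/\sigma}\mid g]$ and $\bar v=v/\sigma^2$. By \eqref{eq:ibp} and Taylor's formula, $\psi'(u)+u\bar v\psi(u)=\varepsilon(u)$, where
\[
\varepsilon(u)=\E\Big[\Big\{-\frac{u}{\sigma^2}(A_1-v)+\frac{\ii u^2}{\sigma^3}A_2\Big\}e^{\ii uX/\sigma}\Bigm| g\Big]+O\Big(\frac{u^3}{\sigma^4}\sum_i\E\big[|\bar h_ih_i^3|\bigm| g\big]\Big).
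\]
Since $Y-X$ is a function of $g$, Lemma \ref{lem:decay} applies to the first term. With \eqref{eq:A} and $u^4\le L$, it gives
\[
\E|\varepsilon(u)|\le\frac{C(u+u^2)}{L(1+u)^6}+\frac{Cu^3}{L^2}\le\frac{C}{L(1+u)} .
\]
On the event $\bar v\ge c$, we solve the differential equation for $\psi$. Its complement has probability at most $e^{-cL^2}$, and there $|\psi(u)-e^{-\bar vu^2/2}|\le\bar vu^2\le cu^2$. Therefore,
\[
\E\big|\psi(u)-e^{-\bar vu^2/2}\big|\le\frac CL\int_0^u\frac{e^{-c(u^2-t^2)/2}}{1+t}\,dt+Cu^2e^{-cL^2}\le\frac{Cu}{L(1+u)^3}.
\]
Using the same event and $\|\bar v-\E\bar v\|_2\le C/L$, we may replace $\bar v$ by $\E\bar v$. The cost is at most $Cu^2(L^{-1}e^{-cu^2}+e^{-cL^2})$, which obeys the same bound.

Next let $\chi(\xi)=\E e^{\ii\xi(G-q)}$. Lemma \ref{lem:stein} gives $|\chi'(\xi)+\xi(\Var G)\chi(\xi)|\le C\xi\sigma^2L^{-\gamma}$, and hence $|\chi(\xi)-e^{-\xi^2\Var G/2}|\le Cu^2L^{-\gamma}$. Finally,
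\[
\E e^{\ii\xi(Y-q)}=\E\big[e^{\ii\xi(G-q)}\psi(u)\big]=e^{-\xi^2\E v/2}\chi(\xi)+O\Big(\frac{u}{L(1+u)^3}\Big).
\]
The first claim follows from $\E v\ge c\sigma^2$ and $s^2=\Var G+\E v$.

For the second claim, write $\E(Y-q)^3=\E(G-q)^3+3\Cov(G,v)+\E X^3$. Lemma \ref{lem:stein} gives $\E(G-q)^3=2\Cov(G,\tau)$, and \eqref{eq:ibp} gives $\E X^3=2\E[X(A_1-v)]-2\E A_2$. Each term is $O(\sigma^3L^{-\gamma})$ by the Cauchy--Schwarz inequality.
\end{proof}

We now prove Proposition \ref{prop:main}. The claims on $s^2$ and $\Lambda'''(\theta)=\E(Y-q)^3$ are in Lemmas \ref{lem:basic} and \ref{lem:cf}. For \eqref{eq:R}, it suffices to take $\ell<\infty$ and then pass to the limit. Let $U=(Y-q)/s$, let $Z$ be standard normal, and put
\[
f(u)=e^{-\theta su}1\{0\le u\le\ell/s\},\qquad A=1+\theta s+s/\ell,\qquad T=s\min(\xi_0,L/\lambda).
\]
By \eqref{eq:change}, $1+R=\E f(U)/\E f(Z)$. Integrating over $[0,1/A]$ shows that $\E f(Z)\ge c/A$. Since $s\asymp\sigma$ and $T\le CL^2$, Lemma \ref{lem:cf} gives
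\begin{equation}\label{eq:int}
\int_{-T}^T\Big(1+\frac1{|t|}\Big)\big|\E e^{\ii tU}-e^{-t^2/2}\big|\,dt\le CL^{-\gamma}.
\end{equation}
Esseen's concentration inequality \citep[Chapter III]{petrov} then gives
\[
\sup_a\PP(|U-a|\le1/T)\le\frac CT\int_{-T}^T|\E e^{\ii tU}|\,dt\le\frac CT .
\]
Let $\epsilon$ be an independent variable with density proportional to $\{\sin(u/4)/u\}^4$. It has a finite first moment, and its characteristic function vanishes outside $[-1,1]$. As $f$ has total variation two,
\[
\E|f(U+\epsilon/T)-f(U)|\le2\sup_a\PP(|U-a|\le|\epsilon|/T)\le C/T .
\]
The same bound holds for $Z$. The Fourier transform of $f$ satisfies $|\hat f(t)|\le\min\{2/|t|,1/(\theta s),\ell/s\}$, so $A|\hat f(t)|\le2+2/|t|$. Fourier inversion for the two smoothed variables and \eqref{eq:int} give
\[
|R|\le CA\,|\E f(U)-\E f(Z)|\le C(L^{-\gamma}+A/T).
\]
Here $A/T\le C(1+\lambda/L)(\sigma^{-1}+\theta+\ell^{-1})$. Since $\sigma^{-1}\le L^{-1}$, $\lambda/(L\sigma)=L^{-2}$ and $\theta\lambda\le1$, we obtain \eqref{eq:R}. \qed

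\subsection*{Proof of Proposition \ref{prop:normal}}

Take $\omega=2/5$ and $\gamma=1$. Then $|\Lambda'''|\le C\lambda\sigma^2$ on $[0,1/(5\lambda)]$. Also, $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=\sigma^2$. If $t/L$ is sufficiently small, the equation $q=t\sigma$ has a solution $\theta$ in this interval, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\theta\sigma=t+O(t^2/L),\qquad \theta s=t+O(t^2/L),\qquad \Lambda(\theta)-\theta q=-t^2/2+O(t^3/L).
\end{equation}
Define
\[
J(a)=\int_0^\infty e^{-au}\varphi(u)\,du=e^{a^2/2}\Phi(-a),\qquad a\ge0 .
\]
The quantity $-(\log J)'(a)$ is the mean of the density proportional to $e^{-au}\varphi(u)$ on $[0,\infty)$. It lies between $c/(1+a)$ and $1$. Thus $\log J(\theta s)=\log J(t)+O(t^2/L)$. For $\ell=\infty$, we have $|R|\le C(1+t)/L$, which is at most $1/2$ when $L$ is large and $t/L$ is small. Taking logarithms in \eqref{eq:main} proves the first bound. Replacing $B$ by $-B$ proves the second. \qed

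\medskip
To recover Proposition 3 of \citet{zhang}, let $\tilde W_0$ be the zero-diagonal matrix used there, and put $\sigma_0^2=\|\tilde W_0\|_F^2/2$. Its assumptions are $\|\tilde W_0\|=o(\sigma_0)$ and $d_{\min}=o(\sigma_0^2)$, where $d_{\min}$ is the minimum degree, and its centering is $\mu$. If $n$ is even, $B=-\tilde W_0$. If $n$ is odd, $B$ has one further row and column, of squared norm at most $d_{\min}$. In both cases $\sigma/\sigma_0\to1$ and $\lambda\le\|\tilde W_0\|+\sqrt{d_{\min}}=o(\sigma)$, so Proposition \ref{prop:normal} applies.

\subsection*{Proof of Proposition \ref{prop:er}}

For $np\ge\log n$, one has $\|W-\E W\|\le C\sqrt{np}$ with probability tending to one \citep[Theorem 5.2]{lr}. For every pairing, $H^\top(\E W)H$ is diagonal and $\|H\|^2\le2$. Removing the diagonal of a matrix at most doubles its spectral norm. Hence $\lambda\le4\|W-\E W\|\le C\sqrt{np}$ for all pairings.

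For a fixed pairing, the entries $b_{ij}$, $i<j$, that join two pairs are independent. Each is nonzero with probability at least $4p(1-p)^3\ge p/2$. Chernoff's bound gives $\PP(\sigma^2\le cn^2p)\le e^{-cn^2p}$. There are at most $n^n$ pairings. If $C_0$ is large, a union bound shows that all of them have $\sigma^2\ge cn^2p$, with probability tending to one. The inequality $2\sigma^2\le N\lambda^2$ supplies the matching bounds on $\sigma$ and $\lambda$. Finally, $\lambda/L\le C$ and $\theta\le C(np)^{-1/2}$, so the bound on $R$ follows from \eqref{eq:R}. \qed

\subsection*{Proof of Proposition \ref{prop:sharp}}

(i) Regard $\mathcal M=\Lambda(\theta)-\theta q+\log J(\theta s)$ as a function of $q\in[k-\frac12,k]$. If the constant in the statement is small, \eqref{eq:taylor} shows that $\theta\asymp k/\sigma^2$ and that $\theta\lambda$ is small. Then
\[
\frac{d(\theta s)}{dq}=\frac1s\Big\{1+\frac{\theta\Lambda'''(\theta)}{2s^2}\Big\}\ge\frac1{2s},\qquad \frac{d\mathcal M}{dq}\le-\theta-\frac{c_1}{s(1+\theta s)}\le-c_2(\theta+\sigma^{-1}),
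\]
with absolute constants $c_1,c_2>0$. So $\mathcal M$ decreases over the interval by at least some $\varepsilon\in(0,1]$ with $\varepsilon\asymp k\sigma^{-2}+\sigma^{-1}$. Since $Y$ is an integer, $\PP(Y\ge q)=(1+R)e^{\mathcal M}$ is constant on the interval. Hence $|R|\ge\varepsilon/3$ at one of its endpoints.

(ii) Let $A_0$ be the adjacency matrix of the disjoint union of a clique on $k$ vertices and a matching with $\lfloor k^{5/2}\rfloor$ edges. Form a network with users $i^+,i^-$, in which $i^+$ and $j^-$ are joined when $(A_0)_{ij}=1$. Pair $i^+$ with $i^-$; these users have equal degrees. Then $B=2A_0$, $\Delta=2k$, $\lambda=2(k-1)$ and $L\asymp k^{1/4}$.

Take $\theta=1/(2k)$. We have $Y=\Sigma^2-k+Y_2$, where $\Sigma$ is the sum of the signs in the clique and $Y_2$ comes from the matching. These two variables are independent under $\PP_\theta$. The clique is the critical Curie--Weiss model \citep{en}, with
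\[
\PP_\theta(\Sigma=j)\propto\binom{k}{(k+j)/2}e^{j^2/(2k)} .
\]
Let $p_0(u)\propto e^{-u^4/12}$ be a probability density. For $j\equiv k \pmod 2$ and $u=jk^{-3/4}$, Stirling's formula gives
\[
\PP_\theta(\Sigma=j)=2k^{-3/4}\{p_0(u)+o(1)\},\qquad \PP_\theta(\Sigma=j)\le Ck^{-3/4}e^{-cu^4},
\]
uniformly in $j$. Let $m_*$, $s_*$ and $p_*$ be the mean, standard deviation and density of the square of a variable with density $p_0$. Since $\Var_\theta Y_2=O(k^{5/2})$, we get $\E_\theta\Sigma^2\sim m_*k^{3/2}$ and $s\sim s_*k^{3/2}$.

By Hoeffding's inequality, $|Y_2-\E_\theta Y_2|\le k^{4/3}$ outside an event of probability $2\exp(-ck^{1/6})$. Given such a value of $Y_2$, we have $Y-q=\Sigma^2-a_k$ with $a_k\sim m_*k^{3/2}$ uniformly. Near $a_k$, the possible values of $\Sigma^2$ have spacing $O(k^{3/4})=o(1/\theta)$. Values above $a_k+k^{5/4}$ contribute at most $\exp(-k^{1/4}/2)$ to $\pi$. The remaining terms in \eqref{eq:change} form a Riemann sum, and so
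\[
\pi\sim\frac{p_*(m_*)}{k^{3/2}}\int_0^\infty e^{-\theta u}\,du=\frac{p_*(m_*)}{\theta k^{3/2}} .
\]
As $\theta s\to\infty$, we have $J(\theta s)\sim(\sqrt{2\pi}\,\theta s)^{-1}$, where $\pi$ now denotes the usual constant. Thus $1+R\to\sqrt{2\pi}\,s_*p_*(m_*)$. This limit does not change under scaling, so we may compute it from the density $2u^{-1/2}e^{-u^2}/\Gamma(1/4)$ on $(0,\infty)$. That density has mean $b=\Gamma(3/4)/\Gamma(1/4)=0.3379\ldots$ and second moment $1/4$. The limit is therefore
\[
\frac{2\sqrt{2\pi}}{\Gamma(1/4)}\Big(\frac{1/4-b^2}{b}\Big)^{1/2}e^{-b^2}=0.78\ldots,
\]
as claimed. \qed

\begin{thebibliography}{99}
\small
\bibitem[Bahadur and Ranga Rao(1960)]{br} Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31.
\bibitem[Bakry et al.(2014)]{bgl} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
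\bibitem[Bauerschmidt and Bodineau(2019)]{bb} Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.
\bibitem[Bhattacharya et al.(2022)]{bdmm} Bhattacharya, B. B., Das, S., Mukherjee, S. and Mukherjee, S. (2022). Fluctuations of quadratic chaos. arXiv:2203.02850.
\bibitem[Boucheron et al.(2005)]{bblm} Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33.
\bibitem[Chatterjee(2009)]{chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.
\bibitem[Eldan et al.(2022)]{ekz} Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182.
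\bibitem[Ellis and Newman(1978)]{en} Ellis, R. S. and Newman, C. M. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Z. Wahrsch. Verw. Gebiete} 44.
\bibitem[Fang and Koike(2022)]{fk} Fang, X. and Koike, Y. (2022). From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307.
\bibitem[Garoni and Perez(2026)]{gp} Garoni, T. M. and Perez, A. (2026). Berry--Esseen bounds for high-temperature Ising models. arXiv:2610.25746.
\bibitem[G\"otze(1979)]{gotze} G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\bibitem[G\"otze and Tikhomirov(1999)]{gt} G\"otze, F. and Tikhomirov, A. N. (1999). Asymptotic distribution of quadratic forms. \emph{Ann. Probab.} 27.
\bibitem[Helffer and Sj\"ostrand(1994)]{hs} Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74.
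\bibitem[Kwan et al.(2023)]{ksss} Kwan, M., Sah, A., Sauermann, L. and Sawhney, M. (2023). Anticoncentration in Ramsey graphs and a proof of the Erd\H{o}s--McKay conjecture. \emph{Forum Math. Pi} 11.
\bibitem[Lee et al.(2025)]{ldm} Lee, S., Deb, N. and Mukherjee, S. (2025). Fluctuations in random field Ising models. arXiv:2503.21152.
\bibitem[Lei and Rinaldo(2015)]{lr} Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.
\bibitem[Liu et al.(2026)]{lll} Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Refined Cram\'er-type moderate deviations by Stein's method under dependence. arXiv:2610.29078.
\bibitem[Morgan and Rubin(2012)]{morgan} Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40.
\bibitem[Petrov(1975)]{petrov} Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
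\bibitem[Pokhilko et al.(2019)]{pokhilko} Pokhilko, V., Zhang, Q., Kang, L. and Mays, D. P. (2019). D-optimal design for network A/B testing. \emph{J. Stat. Theory Pract.} 13.
\bibitem[Saulis and Statulevi\v{c}ius(1991)]{ss} Saulis, L. and Statulevi\v{c}ius, V. A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.
\bibitem[Zhang(2023)]{zhang} Zhang, Q. (2023). On the asymptotics of graph cut objectives for experimental designs of network A/B testing. arXiv:2309.08797.
\end{thebibliography}

\end{document}
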